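# A short convergence proof for preconditioned iterative methods for monotone nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem $A(\lambda)u=\lambda B(\lambda)u$ on an interval containing a full set of eigenvalues. The matrices are symmetric, positive definite and continuous in the spectral parameter, and the Rayleigh quotient does not increase with this parameter. Solov′ëv proved that simple iteration, steepest descent and conjugate gradients, with a spectrally equivalent preconditioner, converge monotonically to a simple smallest eigenvalue when started below the second one. We give a short proof of this theorem, including its one-step estimate with the same constant. No convergence result for linear eigenvalue problems is quoted: the required estimate follows from one chain of elementary inequalities. For Lipschitz continuous matrices we also obtain a geometric error estimate whose factor is always less than one.

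**Key Words** nonlinear eigenvalue problem, Rayleigh quotient, preconditioning, gradient method, Temple's inequality

**AMS(MOS) subject classification** 65F15, 65F50, 65N25

## 1 Introduction

Mesh approximations of vibrating structures with elastically attached loads lead to problems $A(\lambda)u=\lambda B(\lambda)u$ with large symmetric positive definite matrices. Their Rayleigh quotient $R(\mu,v)=(A(\mu)v,v)/(B(\mu)v,v)$ is nonincreasing in $\mu$. The smallest eigenvalue $\lambda_1$ can be sought by alternating a preconditioned gradient step with the solution of a scalar equation:

$$
\tilde u^{n+1}=u^n-\tau^nC(\mu^n)^{-1}\bigl(A(\mu^n)-\mu^nB(\mu^n)\bigr)u^n,\qquad \mu^{n+1}=R(\mu^{n+1},\tilde u^{n+1}).
$$

This method and its steepest descent and conjugate gradient variants were studied by Solov′ëv [8]; see also [9]. The main result of [8], Theorem 18, states that $\mu^n$ decreases to $\lambda_1$ if $\lambda_1\le\mu^0<\lambda_2$, and it estimates the progress of each step. Its proof rests on thirteen preliminary statements. The one that carries the convergence factor, Lemma 12, is an estimate of D'yakonov and Orekhov [2], [3] for linear problems, which is quoted without proof.

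Sharp estimates for linear problems were found by Neymeyr and Knyazev [7], [5]. The shorter proofs in [6] and [1] reduce the question to a two-dimensional invariant subspace, by a gradient flow and by the Karush–Kuhn–Tucker conditions respectively. The simplest treatment known to us is Yserentant's adaptation [11] of the argument of [2]. It writes the decrease of the Rayleigh quotient as a fraction, bounds the numerator and the denominator separately, and minimizes over the length of the correction. The residual is then bounded by means of spectral projections. This last step squares the relative gap, so for small gaps the result does not give the constant of [8].

In the present paper we prove the theorem of [8], under its original assumptions, from two short lemmata. The first says that certain nonincreasing functions have a unique fixed point. The second estimates the *ratio* of two consecutive Rayleigh quotients. For the ratio, the Cauchy–Schwarz inequality does the work directly, and no minimization, projection or reduction of dimension is needed. Monotonicity, the one-step estimate and the value of the limit are all read off from the resulting inequality. The perturbation estimates, the comparison lemmata and the subsequence of vectors used in [8] also drop out. From linear algebra we use only the spectral theorem and the minimax principle.

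The ingredients have the following sources.

- The description of the eigenvalues as fixed points, and the induction that gives monotonicity, come from [8].
- Viewing the step as a perturbed inverse iteration goes back at least to [7].
- Inequality (8) below is Temple's [10], proved as in [6, Theorem 2.5].
- The Cauchy–Schwarz step in (10) occurs in [6, Theorem 2.2], where it serves only to show that the Rayleigh quotient improves; see also [1, Section 4].
- The inequality between the two ends of (10) is equivalent to [11, Lemma 3.2].

Our contribution is the shorter route: the qualitative argument of [6] already gives the full quantitative estimate, in a form that settles the nonlinear problem at once. We know the argument of [2], [3] through [11], and our comparisons with Solov′ëv's work concern the text of [8], not that of [9].

Section 2 states the problem, and Section 3 describes its eigenvalues. Section 4 contains the estimate for one step. The methods are recalled in Section 5, and the main theorem is proved in Section 6. Section 7 derives error estimates from it.

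## 2 Formulation of the problem

Let $H$ be a real Euclidean space of dimension $N\ge2$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $\Lambda=(\alpha,\beta)$, where $0\le\alpha<\beta\le\infty$. For symmetric matrices $A(\mu)$, $B(\mu)$ of order $N$ put

$$
R(\mu,v)=\frac{(A(\mu)v,v)}{(B(\mu)v,v)},\qquad \mu\in\Lambda,\quad v\ne0 .
$$

As in [8], we assume throughout that:

(a) $A(\mu)$ and $B(\mu)$ are positive definite for every $\mu\in\Lambda$;

(b) $A(\mu)$ and $B(\mu)$ depend continuously on $\mu$;

(c) $R(\cdot,v)$ is nonincreasing on $\Lambda$ for every $v\neq0$;

(d) for some $\eta_{min}\in\Lambda$ we have $\eta_{min}\le R(\eta_{min},v)$ for all $v\ne0$;

(e) for some $\eta_{max}\in\Lambda$ we have $\eta_{max}\ge R(\eta_{max},v)$ for all $v\ne0$.

A number $\lambda\in\Lambda$ is an eigenvalue if the equation

$$
A(\lambda)u=\lambda B(\lambda)u \tag{1}
$$

has a solution $u\ne0$. Its multiplicity is the dimension of the space of solutions.

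## 3 Existence of the eigenvalues

Let $0<\gamma_1(\mu)\le\dots\le\gamma_N(\mu)$ be the eigenvalues of the linear problem $A(\mu)u=\gamma B(\mu)u$. The Courant–Fischer minimax principle [4], applied to $B(\mu)^{-1/2}A(\mu)B(\mu)^{-1/2}$, states that

$$
\gamma_i(\mu)=\min_{\dim W=i}\ \max_{v\in W\setminus\{0\}}R(\mu,v), \tag{2}
$$

where $W$ runs over subspaces of $H$. By (a) and (b), $R$ is uniformly continuous on the product of any closed segment in $\Lambda$ with the unit sphere. Hence

$$
\omega(\mu,\eta):=\max_{v\ne0}|R(\mu,v)-R(\eta,v)|\to0\qquad\text{as }\mu,\eta\to\xi\in\Lambda. \tag{3}
$$

**Lemma 1** *Let $f$ be one of the functions $\gamma_i$ or $R(\cdot,v)$, $v\neq 0$. Then $f$ is nonincreasing and has exactly one fixed point $\mu_f\in\Lambda$. For $\mu\in\Lambda$,*

$$
f(\mu)\le\mu\iff\mu_f\le\mu . \tag{4}
$$

**Proof** By (c) and (2), $f$ is nonincreasing and $|f(\mu)-f(\eta)|\le\omega(\mu,\eta)$. So $\mu-f(\mu)$ is continuous and strictly increasing. By (d), (e) and (2), it is nonpositive at $\eta_{min}$ and nonnegative at $\eta_{max}$. It therefore has exactly one zero, and (4) follows. □

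If $f\le g$ are two such functions, then (4) with $\mu=\mu_g$ gives $\mu_f\le\mu_g$. Thus the fixed points $\lambda_i$ of the functions $\gamma_i$ satisfy $\lambda_1\le\dots\le\lambda_N$, and the fixed point of any $R(\cdot,v)$ is at least $\lambda_1$.

The dimension of the solution space of (1) is the number of indices $i$ with $\gamma_i(\lambda)=\lambda$. Hence $\lambda_1,\dots,\lambda_N$ are exactly the eigenvalues of (1), counted with multiplicity.

From now on we assume that $\lambda_1<\lambda_2$. Since $\gamma_1$ and $\gamma_2$ are nonincreasing,

$$
\gamma_1(\mu)\le\lambda_1\le\mu<\lambda_2\le\gamma_2(\mu)\qquad\text{for }\mu\in[\lambda_1,\lambda_2). \tag{5}
$$

## 4 Auxiliary results

The preconditioner is a family of symmetric positive definite matrices $C(\mu)$ with

$$
\delta_0(\mu)(C(\mu)v,v)\le(A(\mu)v,v)\le\delta_1(\mu)(C(\mu)v,v),\qquad v\in H,\quad\mu\in\Lambda, \tag{6}
$$

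where $\delta_0\le\delta_1$ are positive continuous functions. For $\mu\in[\lambda_1,\lambda_2)$ put

$$
d=\min_{\eta\in[\lambda_1,\lambda_2]}\frac{\delta_0(\eta)}{\delta_1(\eta)},\qquad s(\mu)=d\Bigl(1-\frac{\mu}{\lambda_2}\Bigr),\qquad \rho(\mu)=\frac{1-s(\mu)}{1+s(\mu)(\mu/\lambda_1-1)} .
$$

This $\rho$ is the convergence factor of [8]. Since $0<d\le1$, we have $0<\rho(\mu)\le1-s(\mu)<1$.

**Lemma 2** *Let $\mu\in[\lambda_1,\lambda_2)$, and let $u\ne0$ satisfy $R(\mu,u)=\mu$. Then the vector*

$$
v=u-\delta_1(\mu)^{-1}C(\mu)^{-1}\bigl(A(\mu)-\mu B(\mu)\bigr)u
$$

*is nonzero, and*

$$
\frac{\mu}{R(\mu,v)}\ \ge\ 1+s(\mu)\Bigl(\frac{\mu}{\gamma_1(\mu)}-1\Bigr). \tag{7}
$$

**Proof** We omit the argument $\mu$ and work with the scalar product $\langle x,y\rangle=(Ax,y)$ and its norm $|x|$. The operators $M=\mu A^{-1}B$ and $T=\delta_1^{-1}C^{-1}A$ are self-adjoint and positive definite in this product, and $\mu/R(\mu,x)=\langle Mx,x\rangle/|x|^2$. Scale $u$ so that $|u|=1$, and put $r=Mu-u$. Then

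$$
\langle Mu,u\rangle=1,\qquad\langle r,u\rangle=0,\qquad|Mu|^2=1+|r|^2,\qquad v=u+Tr .
$$

The eigenvalues of $M$ are $\mu/\gamma_i$. The largest is $a=\mu/\gamma_1$, and by (5) the others are at most $b=\mu/\lambda_2<a$. So $(M-aI)(M-bI)$ is positive semidefinite, and

$$
0\le\langle Mu-au,\,Mu-bu\rangle=|r|^2-(a-1)(1-b). \tag{8}
$$

By (6), the eigenvalues of $T$ lie in $[d,1]$. Hence

$$
|Mu-v|=|(I-T)r|\le(1-d)|r|<|Mu|, \tag{9}
$$

and in particular $v\ne0$.

Now apply, in turn, the Cauchy–Schwarz inequality for the form $\langle M\cdot,\cdot\rangle$, the inequality $t^2/|v|^2\ge2t-|v|^2$ with $t=\langle Mu,v\rangle$, and (9):

$$
\frac{\langle Mv,v\rangle}{|v|^2}\ \ge\ \frac{\langle Mu,v\rangle^2}{|v|^2}\ \ge\ |Mu|^2-|Mu-v|^2\ \ge\ 1+d(2-d)|r|^2 . \tag{10}
$$

By (8) and $2-d\ge1$, the right-hand side is at least $1+d(1-b)(a-1)$. This is (7). □

## 5 Preconditioned iterative methods

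The three methods of [8] start from a vector $\tilde u^0\ne0$. Given $\tilde u^n\neq0$, let $\mu^n$ be the fixed point of $\varphi_n=R(\cdot,\tilde u^n)$, and put

$$
u^n=\frac{\tilde u^n}{(B(\mu^n)\tilde u^n,\tilde u^n)^{1/2}},\qquad w^n=C(\mu^n)^{-1}\bigl(A(\mu^n)-\mu^nB(\mu^n)\bigr)u^n .
$$

By Section 3, $\mu^n$ is well defined and $R(\mu^n,u^n)=\mu^n\ge\lambda_1$. The methods differ in the choice of the next vector.

**Method 1. PSIM (simple iteration).** Take $\tilde u^{n+1}=u^n-\delta_1(\mu^n)^{-1}w^n$.

**Method 2. PSDM (steepest descent).** Take for $\tilde u^{n+1}$ any minimizer of $R(\mu^n,\cdot)$ among the nonzero vectors of $\operatorname{span}\{u^n,w^n\}$.

**Method 3. PCGM (conjugate gradients).** For $n=0$ proceed as in Method 2. For $n\ge1$ minimize over $\operatorname{span}\{u^{n-1},u^n,w^n\}$ instead.

## 6 Convergence of iterative methods

The following statement is Theorem 18 of [8].

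**Theorem 3** *Assume* (a)–(e), (6) *and $\lambda_1<\lambda_2$. Let $\mu^n$ be generated by* PSIM, PSDM *or* PCGM *with $\mu^0<\lambda_2$. Then*

$$
\lambda_2>\mu^0\ge\mu^1\ge\dots\ge\mu^n\ge\dots\ge\lambda_1, \tag{11}
$$

*and $\mu^n\to\lambda_1$ as $n\to\infty$. For every $n\ge0$,*

$$
\mu^{n+1}-\gamma_1(\mu^{n+1})\le\bigl(\mu^{n+1}-\varphi_{n+1}(\mu^n)\bigr)+\rho(\mu^n)\bigl(\mu^n-\gamma_1(\mu^n)\bigr), \tag{12}
$$

*where $0<\rho<1$ on $[\lambda_1,\lambda_2)$.*

**Proof** Suppose that $\mu^n\in[\lambda_1,\lambda_2)$, as is the case for $n=0$. Write $s=s(\mu^n)$ and $\gamma=\gamma_1(\mu^n)$, so that $\gamma\le\lambda_1\le\mu^n$ by (5). Apply Lemma 2 to $\mu^n$ and $u^n$. The nonzero vector $v$ equals $\tilde u^{n+1}$ in PSIM and lies in the trial subspace in PSDM and PCGM. In all three cases

$$
\varphi_{n+1}(\mu^n)\le R(\mu^n,v)\le\frac{\mu^n}{1+s(\mu^n/\gamma-1)}\le\mu^n . \tag{13}
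$$

By (4), $\mu^{n+1}\le\mu^n$. Since also $\mu^{n+1}\ge\lambda_1$, induction shows that the iteration is well defined and that (11) holds.

Next, $\gamma_1(\mu^{n+1})\ge\gamma$. Subtracting $\gamma$ in (13), we get

$$
\varphi_{n+1}(\mu^n)-\gamma_1(\mu^{n+1})\le\frac{(1-s)(\mu^n-\gamma)}{1+s(\mu^n/\gamma-1)}\le\rho(\mu^n)(\mu^n-\gamma),
$$

which is (12).

Finally, by (11) the sequence $\mu^n$ has a limit $\xi\in[\lambda_1,\lambda_2)$. Since $\mu^{n+1}=\varphi_{n+1}(\mu^{n+1})$, relation (3) shows that $\varphi_{n+1}(\mu^n)\to\xi$ as well. Replacing $\gamma$ by its upper bound $\lambda_1$ in (13) and passing to the limit, we find

$$
\xi\le\frac{\xi}{1+s(\xi)(\xi/\lambda_1-1)} .
$$

As $s(\xi)>0$, this forces $\xi=\lambda_1$. □

**Remark 4** The proof of Lemma 2 discards the factor $2-d$ in (10). Keeping it shows that Lemma 2 and Theorem 3 remain true with $d(2-d)\in(0,1]$ in place of $d$ in the definitions of $s$ and $\rho$. For $d<1$ this makes $\rho$ smaller.

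## 7 Error estimates of iterative methods

Suppose in addition that there are constants $K_A,K_B\ge0$ such that

$$
\begin{aligned}
|((A(\mu)-A(\eta))v,v)|&\le K_A|\mu-\eta|\,(A(\eta)v,v),\\
|((B(\mu)-B(\eta))v,v)|&\le K_B|\mu-\eta|\,(B(\eta)v,v)
\end{aligned} \tag{14}
$$

for all $v\in H$ and $\mu,\eta\in[\lambda_1,\mu^0]$. This holds whenever $A$ and $B$ are Lipschitz continuous on the segment: divide the Lipschitz constant of each matrix by a positive lower bound for its eigenvalues. Put $K=K_A+K_B$ and $e_n=\mu^n-\gamma_1(\mu^n)$.

**Theorem 5** *Under the assumptions of Theorem* 3 *and condition* (14)*, for every $n\ge0$,*

$$
e_{n+1}\le\frac{\rho(\mu^n)+K\mu^{n+1}}{1+K\mu^{n+1}}\,e_n, \tag{15}
$$

*and*

$$
0\le\mu^n-\lambda_1\le e_n\le q^ne_0,\qquad q=1-\frac{d(1-\mu^0/\lambda_2)}{1+K\mu^0}<1 . \tag{16}
$$

**Proof** Let $h=\mu^n-\mu^{n+1}\ge0$ and $v=u^{n+1}$. Then

$$
\frac{\varphi_{n+1}(\mu^n)}{\mu^{n+1}}=\frac{(A(\mu^n)v,v)}{(A(\mu^{n+1})v,v)}\cdot\frac{(B(\mu^{n+1})v,v)}{(B(\mu^n)v,v)}\ge1-Kh,
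$$

because the two factors are positive and, by (14), at least $1-K_Ah$ and $1-K_Bh$ respectively. Since $\gamma_1$ is nonincreasing, $h\le e_n-e_{n+1}$. Thus (12) gives

$$
e_{n+1}\le K\mu^{n+1}(e_n-e_{n+1})+\rho(\mu^n)e_n,
$$

which is (15). The factor in (15) equals $1-(1-\rho(\mu^n))/(1+K\mu^{n+1})$. It is at most $q$, because $1-\rho(\mu^n)\ge s(\mu^n)\ge s(\mu^0)$ and $\mu^{n+1}\le\mu^0$. Together with (5), this proves (16). □

**Remark 6** The one-step factor in [8, Theorem 21] is $\rho(\mu^n)+2K\,R(\lambda_1,u^{n+1})$, which can exceed one. There $K$ is formed from Lipschitz constants as above, on a sufficiently short segment containing $\lambda_1$ and $\mu^n$. The proof of (15) uses (14) only at the points $\mu^n$ and $\mu^{n+1}$, so it applies with the same $K$. Since $R(\lambda_1,u^{n+1})\ge\mu^{n+1}$, estimate (15) implies that one-step estimate.

## 8 Conclusion

For monotone symmetric positive definite problems satisfying (a)–(e) and (6), the convergence theorem for PSIM, PSDM and PCGM with $\mu^0<\lambda_2$ follows from the single inequality (7). That inequality needs only the Cauchy–Schwarz inequality, the contraction (9) and Temple's inequality. For Lipschitz continuous matrices, the same argument gives geometric convergence from the first step.
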